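\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,mathrsfs}
\newtheorem{teor}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{rem}{Remark}
\newcommand{\tp}{^{\top}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\epf}{\hfill$\Box$\vskip 2ex}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp dimension bounds for the families of solutions of algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alpago and Ferrante built families of solutions of a homogeneous discrete-time Riccati equation from the solutions of a Stein equation, and observed that some solutions may be left out. We determine how much can be left out. We assume reachability, a non-singular state matrix of order $n$, a positive definite weight and a solvable Stein equation. We compute the dimension of the union of the families from the Jordan structure of the state matrix. If the whole solution set has dimension $N$, the union has dimension at least $4N/5$, at least $8N/9-n/3$, and at least $N-n^2/72-n/3$. Explicit examples show that none of the constants $4/5$, $8/9$ and $1/72$ can be improved.
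\end{abstract}

\section{Introduction}

The classical way of describing the solutions of an Algebraic Riccati Equation goes back to Willems \cite{Willems}, Coppel \cite{Coppel} and Shayman \cite{Shayman83}; see \cite{Wimmer} for discrete time. One subtracts a reference solution and labels the solutions of the resulting homogeneous equation by their kernels, which are invariant subspaces of the state matrix. This labelling needs the state matrix to be \emph{unmixed}, that is, free of reciprocal pairs of eigenvalues. Low-rank solutions are extracted from a full-rank one in \cite{DPJ}, and mixed matrices arising from all-pass functions are treated in \cite{FP}.

The work closest to ours is that of Alpago and Ferrante \cite{AF}. They study the equation
\begin{equation}\label{are}
Q=A\tp QA-A\tp QB(R+B\tp QB)^{-1}B\tp QA,
\end{equation}
where $A\in\mathbb R^{n\times n}$ may be mixed, $B\in\mathbb R^{n\times m}$ and $R=R\tp\in\mathbb R^{m\times m}$. To every symmetric solution of the Stein equation
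\begin{equation}\label{stein}
APA\tp-P=BR^{-1}B\tp
\end{equation}
they attach an explicit family of solutions of \eqref{are}. They prove that the families contain all solutions when $A$ has at most one reciprocal pair of eigenvalues and these are simple. They also exhibit, for $n=4$, a \emph{spurious} solution lying in no family. This does not tell how large the families are in general. In that example, as we shall see, their union still has the same dimension as the whole solution set.

Let $\sQ$ be the solution set and $\sF$ the union of the families. We work under the hypotheses of \cite{AF}, recalled in Section~\ref{sec:dim}, and obtain three results. The first is an exact formula for $\dim\sF$ in terms of the Jordan structure of $A$. The second consists of the lower bounds
\begin{align}
\dim\sF&\ge\tfrac45\dim\sQ,\label{b1}\\
\dim\sF&\ge\tfrac89\dim\sQ-\tfrac n3,\label{b2}\\
\dim\sF&\ge\dim\sQ-\tfrac{n^2}{72}-\tfrac n3.\label{b3}
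\end{align}
The third is a construction showing that the constants $4/5$, $8/9$ and $1/72$ are optimal. Thus the families always account for four fifths of the degrees of freedom of \eqref{are}, but the number of those they miss can grow quadratically with $n$.

The value of $\dim\sQ$ is essentially classical, since it comes from the stratification of invariant subspaces by Jordan type \cite{Shayman82,Shayman83} (see \cite{HNSS} for recent computations). We rederive it because we need it in a particular form. We are not aware of any earlier determination of $\dim\sF$, or of its worst-case comparison with $\dim\sQ$.

\textbf{Notation.} We write $Z\tp$, $Z^+$ and $\im Z$ for the transpose, the Moore--Penrose inverse and the image of a matrix $Z$. A \emph{partition} is a non-increasing sequence $a=(a_1,a_2,\dots)$ of non-negative integers which is eventually zero. Operations and inequalities on sequences are termwise, and $\ip ab:=\sum_ia_ib_i$. Dimensions of sets are semi-algebraic dimensions \cite{BCR}. They are preserved by semi-algebraic bijections and add under products. If all the fibres of a semi-algebraic surjection have dimension $k$ (at most $k$), then the dimension of the source exceeds that of the target by $k$ (by at most $k$).

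\section{Dimension of the union of the families}\label{sec:dim}

The following hypotheses are in force throughout the paper.

\smallskip\noindent
\textbf{(H)} \emph{The pair $(A,B)$ is reachable, $A$ is non-singular, $R>0$, and \eqref{stein} has a symmetric solution $P_0$.}
\smallskip

Without the last hypothesis there would be no families at all. By $\sQ$ we mean the set of real symmetric $Q$ for which $R+B\tp QB$ is non-singular and \eqref{are} holds. The families are provided by the following result, where $\Pi_S$ is the orthogonal projector onto $S$.

\begin{teor}[{\cite[Theorem 2.2]{AF}}]
If $P$ is a symmetric solution of \eqref{stein} and $S$ is an $A$-invariant subspace, then
\begin{equation}\label{fam}
Q=[(I-\Pi_S)P(I-\Pi_S)]^+
\end{equation}
belongs to $\sQ$.
\end{teor}

We let $\sF$ be the set of all matrices \eqref{fam}, with both $P$ and $S$ varying. We begin by restating the reduction used in \cite{AF} in terms of bilinear forms. A form $\delta$ on an $A\tp$-invariant subspace is called \emph{invariant} if $\delta(A\tp x,A\tp y)=\delta(x,y)$.

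\begin{lemm}\label{l:forms}
No eigenvalue of $A$ has modulus one. For $Q\in\sQ$, put $V:=\im Q$ and $\delta(x,y):=x\tp(Q^+-P_0)y$ for $x,y\in V$. Then $Q\mapsto(V,\delta)$ is a bijection from $\sQ$ onto the set of pairs formed by an $A\tp$-invariant subspace and an invariant symmetric form on it. Moreover, $Q\in\sF$ if and only if $\delta$ extends to an invariant symmetric form on $\mathbb R^n$.
\end{lemm}
\pf
If $A\tp v=\lambda v$ with $|\lambda|=1$, then \eqref{stein} gives $v^*BR^{-1}B\tp v=0$. Hence $B\tp v=0$, and $v=0$ by reachability.

The right-hand side of \eqref{are} has the left factor $A\tp Q$. So $V\subseteq A\tp V$, and equality holds by dimension.

Now fix any $A\tp$-invariant $V$, and let the columns of $Z$ be an orthonormal basis of it. Put $A_1:=Z\tp AZ$ and $B_1:=Z\tp B$. Then $A\tp Z=ZA_1\tp$, the matrix $A_1$ is non-singular, and $(A_1,B_1)$ is reachable. The symmetric matrices with image $V$ are the matrices $Q=ZP_1^{-1}Z\tp$ with $P_1$ symmetric and non-singular, and $Q^+=ZP_1Z\tp$. Such a $Q$ solves \eqref{are} if and only if $P_1^{-1}$ solves the same equation with data $(A_1,B_1,R)$. By the matrix inversion lemma (see \cite[Lemma 2.1]{AF}), this is equivalent to
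\begin{equation}\label{red}
A_1P_1A_1\tp-P_1=B_1R^{-1}B_1\tp .
\end{equation}
Every symmetric solution of \eqref{red} is non-singular. Indeed, summing \eqref{red} along forward and backward trajectories of $A_1\tp$ and using reachability shows that $P_1$ is negative definite on the stable subspace of $A_1\tp$ and positive definite on the complementary anti-stable subspace. Since $Z\tp P_0Z$ solves \eqref{red}, $P_1$ solves it exactly when $\delta$ is invariant. This proves the bijection.

Finally, for $S=V^\perp$ the matrix \eqref{fam} is $Z(Z\tp PZ)^{-1}Z\tp$. So $Q\in\sF$ exactly when $P_1=Z\tp PZ$ for some symmetric solution $P$ of \eqref{stein}, that is, when $\delta$ is the restriction of an invariant form $P-P_0$.
\epf

We next separate the eigenvalues. Let $K$ be $\mathbb R$ or $\mathbb C$, and let $\dim_K$ denote dimension divided by $[K:\mathbb R]$. A \emph{module} is a finite-dimensional $K$-vector space $M$ with a nilpotent operator $t$. Its submodules are the $t$-invariant subspaces. Its \emph{type} is the partition $a$ in which $a_i$ is the number of Jordan blocks of size at least $i$. Thus
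\[
a_i=\dim_K\gr_iM,\qquad \gr_iM:=t^{i-1}M/t^iM .
\]
Types add under direct sums. A \emph{pairing} on modules $U,W$ is a $K$-bilinear map $\varphi:U\times W\to K$ with $\varphi(tx,y)=\varphi(x,ty)$.

Given modules $M,M'$, let $X(M,M')$ be the set of triples $(U,W,\varphi)$ in which $U\subseteq M$ and $W\subseteq M'$ are submodules and $\varphi$ is a pairing on $U,W$. Let $Y(M,M')$ be the subset on which $\varphi$ extends to a pairing on $M,M'$. Representing subspaces by orthogonal projectors and forms by matrices makes these sets, and all the maps below, semi-algebraic.

Let $\Lambda$ be the set of $\lambda$ with $0<|\lambda|<1$ and $\operatorname{Im}\lambda\ge0$ such that $\lambda$ or $\lambda^{-1}$ is an eigenvalue of $A$. For $\lambda\in\Lambda$ put $K=\mathbb R$ and $\kappa_\lambda=1$ if $\lambda$ is real, and $K=\mathbb C$ and $\kappa_\lambda=2$ otherwise. Inside $K^n$, consider the modules
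\begin{align*}
M_\lambda&:=\ker(A\tp-\lambda I)^n,& t&:=A\tp-\lambda I,\\
M'_\lambda&:=\ker(A^{-\top}-\lambda I)^n,& t&:=A^{-\top}-\lambda I .
\end{align*}
Their types $a^\lambda$ and $b^\lambda$ count the Jordan blocks of $A$ at $\lambda$ and at $\lambda^{-1}$, respectively. Note that
\begin{equation}\label{n}
\sum_{\lambda\in\Lambda}\kappa_\lambda\sum_i(a_i^\lambda+b_i^\lambda)=n .
\end{equation}

\begin{lemm}\label{l:split}
There is a semi-algebraic bijection from $\sQ$ onto $\prod_\lambda X(M_\lambda,M'_\lambda)$ which maps $\sF$ onto $\prod_\lambda Y(M_\lambda,M'_\lambda)$.
\end{lemm}
\pf
Complexify $V$ and extend $\delta$ bilinearly. The subspace $V$ is the direct sum of its intersections with the generalized eigenspaces of $A\tp$. Since $V$ is real, choosing it amounts to choosing submodules $U_\lambda\subseteq M_\lambda$ and $W_\lambda\subseteq M'_\lambda$ for all $\lambda\in\Lambda$.

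Invariance of $\delta$ means that $\delta(f(A\tp)x,y)=\delta(x,f(A^{-\top})y)$ for all polynomials $f$. So the generalized eigenspaces for $\mu$ and $\mu'$ are $\delta$-orthogonal unless $\mu\mu'=1$, and in that case exactly one of $\mu,\mu'$ lies in the open unit disc. By symmetry and reality, $\delta$ is therefore determined by its restrictions to the sets $U_\lambda\times W_\lambda$. These restrictions are pairings, and every choice of pairings occurs. The same description applies to $V=\mathbb R^n$, so $\delta$ extends if and only if each of its pairings does. We conclude by Lemma~\ref{l:forms}.
\epf

From now on $M$ and $M'$ are modules of types $a$ and $b$. The next lemma collects standard counts (cf.\ \cite{Shayman82}).

\begin{lemm}\label{l:count}
\begin{enumerate}
\item The homomorphisms $M\to M'$ form a space of dimension $\ip ab$ over $K$, and so do the pairings on $M,M'$.
\item $M$ has a submodule of type $u$ if and only if $u\le a$. In that case these submodules form a set with $\dim_K=\ip u{a-u}$.
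\item The submodules $U$ with $M/U$ of type $c$, if any, form a set with $\dim_K=\ip c{a-c}$.
\item If $c$ and $a-c$ are partitions, then the direct summands $U$ with $M/U$ of type $c$ form a set with $\dim_K=\ip c{a-c}$.
\end{enumerate}
\end{lemm}
\pf
For two single blocks of sizes $j$ and $k$, both spaces in 1) have dimension $\min(j,k)$. Summing over the blocks gives 1).

The type $u$ of a submodule $U$ satisfies $u_i=\dim_K(\ker t\cap t^{i-1}U)\le a_i$. Conversely, if $u\le a$, a module $E$ of type $u$ embeds in $M$ block by block. The embeddings then form a non-empty open subset of a space of dimension $\ip ua$. Those with a given image are in bijection with the automorphisms of $E$, which form a set with $\dim_K=\ip uu$. This gives 2). The same argument with surjections and their kernels gives 3).

For 4), write $M=U_0\oplus C$ with $U_0$ of type $a-c$ and $C$ of type $c$. The graphs of the homomorphisms $U_0\to C$ are distinct complements of $C$. So the dimension is at least $\ip c{a-c}$, and it is at most that by 3).
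\epf

The number of pairings on $U,W$ depends on the types of $U$ and $W$. The key point is that the number of those which extend is controlled instead by the types of the \emph{quotients}.

\begin{lemm}\label{l:key}
Let $M/U$ and $M'/W$ have types $c$ and $d$. The pairings on $U,W$ which extend to $M,M'$ form a space of dimension at most $\ip{a-c}{b-d}$ over $K$.
\end{lemm}
\pf
Pairings on $M,M'$ are the linear functionals on $T:=M\otimes_{K[t]}M'$. The space in question is therefore dual to the submodule $G\subseteq T$ spanned by the elements $x\otimes y$ with $x\in U$ and $y\in W$.

For a submodule $L$ of a module $E$, let $L_i$ be the kernel of the surjection $\gr_iE\to\gr_i(E/L)$. It is the image of $L\cap t^{i-1}E$ in $\gr_iE$. Hence $L_i$ increases with $L$, and $\sum_i\dim_KL_i=\dim_KL$. In particular $\dim_KU_i=a_i-c_i$ and $\dim_KW_i=b_i-d_i$.

Consider the map
\begin{gather*}
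\mu_i:\gr_iM\otimes_K\gr_iM'\to\gr_iT,\\
[t^{i-1}x]\otimes[t^{i-1}y]\mapsto[t^{i-1}(x\otimes y)].
\end{gather*}
It is well defined, because $t^{i-1}(x\otimes y)\in t^iT$ whenever $t^{i-1}x\in t^iM$ or $t^{i-1}y\in t^iM'$. It is surjective, and it is natural in $M$ and $M'$. The tensor product of blocks of sizes $j$ and $k$ is a block of size $\min(j,k)$, so $\dim_K\gr_iT=a_ib_i$. Thus $\mu_i$ is an isomorphism.

Let $L$ and $L'$ be the kernels of the surjections from $T$ onto $(M/U)\otimes_{K[t]}M'$ and onto $M\otimes_{K[t]}(M'/W)$. By naturality,
\[
L_i=\mu_i(U_i\otimes_K\gr_iM'),\qquad L'_i=\mu_i(\gr_iM\otimes_KW_i).
\]
Since $G\subseteq L\cap L'$, we get $G_i\subseteq L_i\cap L_i'=\mu_i(U_i\otimes_KW_i)$. Summing the dimensions over $i$ proves the claim.
\epf

This bound leads to an optimization problem. For scalars, set
\begin{align}
\psi(a,b;c,d)&:=c(a-c)+d(b-d)+(a-c)(b-d)\nonumber\\
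&\phantom{:}=ab+(a-b)(c-d)-(c-d)^2-cd.\label{psi}
\end{align}
For partitions $a,b$, set $\Psi(c,d):=\sum_i\psi(a_i,b_i;c_i,d_i)$ and
\[
D(a,b):=\sum_i\Big\lfloor\frac{(a_i+b_i)^2}4\Big\rfloor,\qquad
F(a,b):=\max_{c,d}\Psi(c,d),
\]
where the maximum is over all pairs of partitions. By \eqref{psi},
\begin{equation}\label{gap}
D(a,b)-\Psi(c,d)=\sum_i\Big(\Big\lfloor\Big(c_i-d_i-\frac{a_i-b_i}2\Big)^2\Big\rfloor+c_id_i\Big).
\end{equation}
So the integer $\Psi(c,d)$ is at most $D(a,b)$, and the maximum exists. The following lemma shows that it is attained by the types of direct summands.

\begin{lemm}\label{l:opt}
There is a maximizer $(c,d)$ of $\Psi$ for which $a-c$ and $b-d$ are partitions.
\end{lemm}
\pf
Take a maximizer with the least $\sum_i(c_i+d_i)$, and put $e:=a-b$. By symmetry it is enough to prove that $c_i-c_{i+1}\le a_i-a_{i+1}$ for all $i$. Indeed $a-c$ is then non-increasing and eventually zero.

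We may suppose that $c_i>c_{i+1}$. Then $d_i=d_{i+1}$, for otherwise we could lower both $c_i$ and $d_i$ by one, and this would strictly decrease \eqref{gap}.

Lowering $c_i$ by one is admissible and changes $\Psi$ by $2c_i-1-e_i-d_i$. By the choice of the maximizer this integer is negative, so $2c_i\le e_i+d_i$. Raising $c_{i+1}$ by one is also admissible and changes $\Psi$ by $e_{i+1}+d_{i+1}-2c_{i+1}-1\le0$. Therefore
\[
2(c_i-c_{i+1})-1\le e_i-e_{i+1}\le a_i-a_{i+1}.
\]
The left-hand side is at least $c_i-c_{i+1}$.
\epf

We can now compute both dimensions.

\begin{teor}\label{t:dim}
Under (H),
\[
\dim\sQ=\sum_{\lambda\in\Lambda}\kappa_\lambda D(a^\lambda,b^\lambda),\qquad
\dim\sF=\sum_{\lambda\in\Lambda}\kappa_\lambda F(a^\lambda,b^\lambda).
\]
\end{teor}
\pf
By Lemma~\ref{l:split}, it suffices to show that $X=X(M,M')$ and $Y=Y(M,M')$ satisfy $\dim_KX=D(a,b)$ and $\dim_KY=F(a,b)$.

Divide $X$ according to the types $u\le a$ and $w\le b$ of $U$ and $W$. By Lemma~\ref{l:count}, the corresponding part has dimension
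\begin{multline*}
\ip u{a-u}+\ip w{b-w}+\ip uw\\
=\ip{u+b-w}{a-u+w}-\ip{a-u}{b-w}.
\end{multline*}
The two arguments of the first product on the right add up to $a+b$, so the dimension is at most $D(a,b)$. To reach this value, let $k_i:=\lfloor(a_i+b_i)/2\rfloor$ and take the partitions $u_i:=\min(a_i,k_i)$ and $w_i:=\min(b_i,k_i)$. If $a_i\le b_i$, then $u_i=a_i$ and $w_i=k_i$, so the index $i$ contributes $k_i(a_i+b_i-k_i)=\lfloor(a_i+b_i)^2/4\rfloor$. The case $b_i\le a_i$ is symmetric.

Divide $Y$ instead according to the types $c$ and $d$ of $M/U$ and $M'/W$. By Lemmas~\ref{l:count} and \ref{l:key}, the corresponding part has dimension at most
\[
\ip c{a-c}+\ip d{b-d}+\ip{a-c}{b-d}=\Psi(c,d).
\]
Hence $\dim_KY\le F(a,b)$.

Conversely, take $(c,d)$ as in Lemma~\ref{l:opt}, and let $U$ and $W$ range over the direct summands with quotients of types $c$ and $d$. They have types $a-c$ and $b-d$. Every pairing on them extends, by composing it with module projections onto $U$ and $W$. By parts 1) and 4) of Lemma~\ref{l:count}, these triples form a subset of $Y$ with $\dim_K=\Psi(c,d)=F(a,b)$.
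\epf

\begin{corr}\label{c:equal}
Under (H), $\dim\sF=\dim\sQ$ if and only if, for each $\lambda\in\Lambda$, the numbers $(a_i^\lambda-b_i^\lambda)/2$ can be rounded, each up or down, to a monotone sequence of integers. This is always possible if $m\le3$ or $n\le5$.
\end{corr}
\pf
The sum \eqref{gap} vanishes exactly when $c_1d_1=0$ and $c-d$ is a rounding of $(a-b)/2$. The condition $c_1d_1=0$ says that $c=0$ or $d=0$. This proves the criterion.

If $b_1\le1$, then $\lfloor a_i/2\rfloor$ is a monotone rounding, and the case $a_1\le1$ is symmetric. If $a_1,b_1\ge2$ and $n\le5$, then $|a_i-b_i|\le1$ for all $i$, and the zero sequence is a rounding.

It remains to see that $a_1+b_1\le m$, so that $\min(a_1,b_1)\le1$ when $m\le3$. If $A\tp v=\lambda v$ and $A\tp w=\lambda^{-1}w$, then \eqref{stein} gives $(B\tp v)\tp R^{-1}B\tp w=0$. By reachability, $B\tp$ is injective on each eigenspace of $A\tp$. We thus have subspaces of $\mathbb C^m$ of dimensions $a_1$ and $b_1$ which are orthogonal for a non-degenerate bilinear form.
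\epf

\begin{rem}
In the counter-example of \cite[Remark 2]{AF} we have $a=b=(1,1,0,\dots)$. Hence $\dim\sF=\dim\sQ=2$, although $\sF\ne\sQ$.
\end{rem}

\section{Sharp bounds on the dimension of the families}

By Theorem~\ref{t:dim}, every choice of partitions $c,d$ gives a lower bound on $\dim\sF$. We shall obtain good choices by rounding real sequences with a common random threshold, a standard device in combinatorial optimization \cite{BTV}. Put $\nu:=\sum_i(a_i+b_i)$.

\begin{lemm}\label{l:round}
Let $x,y$ be non-increasing, non-negative real sequences which vanish wherever $a_i+b_i=0$. Then $F(a,b)\ge\Psi(x,y)-\nu/3$.
\end{lemm}
\pf
Let $\rho$ be uniform on $[0,1)$, and put $c_i:=\lfloor x_i+\rho\rfloor$ and $d_i:=\lfloor y_i+\rho\rfloor$. These are partitions with means $x$ and $y$. Let $f\le g$ be the fractional parts of $x_i$ and $y_i$, taken in increasing order. The quadratic part of $\psi$ is $-c^2+cd-d^2$. So the mean of $\psi(a_i,b_i;c_i,d_i)$ falls short of $\psi(a_i,b_i;x_i,y_i)$ by
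\begin{align*}
&\operatorname{Var}c_i+\operatorname{Var}d_i-\operatorname{Cov}(c_i,d_i)\\
&\quad=f(g-f)+g(1-g)\le g-\tfrac34g^2\le\tfrac13 .
\end{align*}
At most $\nu$ indices contribute.
\epf

\begin{teor}\label{t:bounds}
Under (H), inequalities \eqref{b1}, \eqref{b2} and \eqref{b3} hold.
\end{teor}
\pf
Write $D=D(a,b)$ and $F=F(a,b)$. In view of Theorem~\ref{t:dim} and \eqref{n}, it is enough to prove that
\[
F\ge\tfrac45D,\qquad F\ge\tfrac89D-\tfrac\nu3,\qquad D-F\le\tfrac{\nu^2}{72}+\tfrac\nu3
\]
for all partitions $a,b$. For \eqref{b3} we also use $\sum_\lambda\kappa_\lambda\nu_\lambda^2\le(\sum_\lambda\kappa_\lambda\nu_\lambda)^2=n^2$, where $\nu_\lambda$ is the value of $\nu$ for $a^\lambda,b^\lambda$.

\smallskip
\emph{The constant $4/5$.} Let $h(k)$ be the integer nearest to $k/3$. Let $\tilde h$ agree with $h$ except for $\tilde h(2):=0$ and $\tilde h(4):=2$. Both functions are non-decreasing on the non-negative integers and vanish at $0$, so applied termwise they map partitions to partitions.

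In this part of the proof let $a,b$ be non-negative integers, and put $s:=a+b$ and
\[
\Sigma:=4\psi(a,b;h(a),h(b))+\psi(a,b;\tilde h(a),\tilde h(b)).
\]
We claim that $\Sigma\ge s^2$ unless $s=1$, in which case $\Sigma=0$. Thus $\Sigma\ge4\lfloor s^2/4\rfloor$ in all cases, and summing over the entries of the two partitions gives $5F\ge4D$.

The case $s=1$ is immediate, so let $s\neq1$. Write $a=3c+\varepsilon$ and $b=3d+\eta$ with $\varepsilon,\eta\in\{-1,0,1\}$, so that $c=h(a)$ and $d=h(b)$.

Suppose first that $a,b\notin\{2,4\}$. Then $\Sigma=5\psi(a,b;c,d)$, and expanding gives $9\psi(a,b;c,d)=2s^2-\ell$, where
\[
\ell:=\varepsilon(a-2b)+\eta(b-2a)+\varepsilon^2-\varepsilon\eta+\eta^2 .
\]
We need $s^2\ge5\ell$. By symmetry let $\varepsilon\ge\eta$, and note that $\eta=-1$ forces $b\ge5$. The possibilities are
\[
\begin{array}{c|l}
(\varepsilon,\eta)&\ell\\\hline
(0,0)&0\\
(1,1)&1-s\\
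(1,0)&s+1-3b\\
(-1,-1)&s+1\\
(0,-1)&2s+1-3b\le2s-14\\
(1,-1)&3s+3-6b\le3s-27 .
\end{array}
\]
In the first two rows $\ell\le0$. In the next two $\ell\le s+1$, which suffices when $s\ge6$. The only remaining pair in those rows is $(a,b)=(1,3)$, where $\ell<0$. The last two rows follow from $s^2-10s+70>0$ and $s^2-15s+135>0$.

Suppose next that exactly one of $a,b$, say $a$, lies in $\{2,4\}$. Direct substitution gives
\[
\Sigma-s^2=\begin{cases}d^2-d\eta+2\eta-\eta^2,&a=2,\\
d^2+4d-d\eta+6\eta-\eta^2,&a=4.\end{cases}
\]
Both expressions are non-negative if $\eta\ge0$. If $\eta=-1$, then $d\ge2$, and they equal $d^2+d-3>0$ and $d^2+5d-7>0$.

Finally, for $(a,b)=(2,2)$, $(4,2)$ and $(4,4)$ we have $\Sigma=16$, $36$ and $72$, while $s^2=16$, $36$ and $64$. The claim follows.

\smallskip
\emph{The constant $8/9$.} We have $\Psi(a/3,b/3)=\frac29\sum_i(a_i+b_i)^2\ge\frac89D$. Apply Lemma~\ref{l:round}.

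\smallskip
\emph{The constant $1/72$.} By \eqref{gap}, $D-F$ depends only on $a-b$, and it is unchanged when $a$ and $b$ are exchanged. If $a_1>a_2$ and $b_1>b_2$, we can lower $a_1$ and $b_1$ by one, which preserves $a-b$ and decreases $\nu$. So we may assume that $b_1=b_2$. We may also assume $a,b\ne0$, since otherwise $D=F$ by the proof of Corollary~\ref{c:equal}. Put
\[
p:=\sum_ia_i,\quad q:=\sum_ib_i,\quad\sigma:=\frac{\ip ab}{pb_1},\quad\tau:=\frac{b_1}q,
\]
and let $\theta:=\sigma\tau$. Then $\nu=p+q$. From $a_1b_1\le\ip ab\le pb_1$ and $2b_1\le q$ we obtain $0<\sigma\le1$, $0<\tau\le\frac12$ and
\[
\ip aa\le\sigma p^2,\qquad\ip bb\le\tau q^2,\qquad\ip ab=\theta pq .
\]
For $\xi,\zeta\le\frac12$, apply Lemma~\ref{l:round} with $x=(\frac12-\xi)a$ and $y=(\frac12-\zeta)b$. Since $D\le\frac14\ip{a+b}{a+b}$, we get $D-F\le H+\nu/3$, where
\[
H:=\sigma p^2\xi^2+\tau q^2\zeta^2+\theta pq\Big(\frac14-\frac{\xi+\zeta}2-\xi\zeta\Big).
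\]
It remains to choose $\xi,\zeta\le\frac12$ with $H\le\nu^2/72$. Put $\omega:=2-\theta\ge\frac32$.

If $\tau q>\omega p$, then $p<q$ and $p<\tau\nu/(\omega+\tau)$. Choose $\xi=\frac12$ and $\zeta=\sigma p/(2q)$. Using $(\omega+\tau)^2\ge4\omega\tau$ and $\theta(1-\theta)\le\frac14$, we find
\[
H=\frac{\sigma(1-\theta)p^2}4\le\frac{\theta(1-\theta)\tau}{4(\omega+\tau)^2}\,\nu^2\le\frac{\nu^2}{96}.
\]
If $\sigma p>\omega q$, the same argument applies with $(\sigma,p,\xi)$ and $(\tau,q,\zeta)$ exchanged.

In the remaining case, the stationary point of $H$,
\[
\xi=\frac{2\tau q+\theta p}{2(4-\theta)p},\qquad\zeta=\frac{2\sigma p+\theta q}{2(4-\theta)q},
\]
satisfies $\xi,\zeta\le\frac12$. At this point
\[
H=\frac\theta{4(4-\theta)}\,(2\omega pq-\sigma p^2-\tau q^2).
\]
We now use the identity
\begin{multline*}
(2\omega+\sigma+\tau)(2\omega pq-\sigma p^2-\tau q^2)\\
=(\omega^2-\theta)\nu^2-\big((\omega+\sigma)p-(\omega+\tau)q\big)^2
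\end{multline*}
together with $\omega^2-\theta=(1-\theta)(4-\theta)$. They yield
\[
H\le\frac{\theta(1-\theta)}{4(4+\sigma+\tau-2\sigma\tau)}\,\nu^2 .
\]
If $\sigma\ge\frac12$, then $\sigma+\tau-2\sigma\tau=\frac12+2(\sigma-\frac12)(\frac12-\tau)\ge\frac12$, and so $H\le\nu^2/72$. If $\sigma<\frac12$, then $\theta\le\frac14$ and $\sigma+\tau-2\sigma\tau\ge0$, and so $H\le3\nu^2/256<\nu^2/72$.
\epf

We finally show that the three constants are optimal. Let $J_k(\lambda)$ be the upper triangular Jordan block of size $k$, and let $\mathbf e_k$ be the last unit vector of $\mathbb R^k$. For positive integers $p,j,q,k$, consider
\begin{equation}\label{ex}
\begin{aligned}
A&=\diag\big(I_p\otimes J_j(\tfrac12),\ I_q\otimes J_k(2)\big),\\
B&=\diag\big(I_p\otimes\mathbf e_j,\ I_q\otimes\mathbf e_k\big),\qquad R=I_{p+q}.
\end{aligned}
\end{equation}

\begin{teor}\label{t:ex}
The data \eqref{ex} satisfy (H). For every integer $r\ge1$ they give the following dimensions:
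\[
\begin{array}{c|c|c|c}
(p,j,q,k)&n&\dim\sQ&\dim\sF\\\hline
(2,r,2,2r)&6r&5r&4r\\
(12r,1,6r,4)&36r&108r^2&96r^2\\
(16r,1,10r,2)&36r&194r^2&176r^2 .
\end{array}
\]
In the first row \eqref{b1} is an equality. In the second $\dim\sF=\frac89\dim\sQ$, and in the third $\dim\sQ-\dim\sF=n^2/72$. Hence $8/9$ in \eqref{b2} cannot be increased, and $1/72$ in \eqref{b3} cannot be decreased, even if $n/3$ is replaced by any term of order $o(n^2)$.
\end{teor}
\pf
Each Jordan block is reachable from its own input. Each of the two diagonal blocks of $A$ is unmixed and $BB\tp$ is block diagonal, so \eqref{stein} has a block diagonal symmetric solution. Thus (H) holds. We have $\Lambda=\{\frac12\}$, with $a_i=p$ for $i\le j$, $b_i=q$ for $i\le k$, and all other entries zero. The values of $\dim\sQ$ follow from Theorem~\ref{t:dim}.

In the first row, $a_i-b_i$ is $0$ for $i\le r$ and $-2$ for $r<i\le2r$. Let $c,d$ be any partitions. If $d_{r+1}=0$, each index $r<i\le2r$ contributes $(c_i+1)^2\ge1$ to \eqref{gap}. If $d_{r+1}\ge1$, each index $i\le r$ has $d_i\ge1$ and contributes $(c_i-d_i)^2+c_id_i\ge1$. So $F\le D-r=4r$, and this value is attained at $c=d=0$.

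In the other two rows $j=1$. For the maximizer of Lemma~\ref{l:opt}, $c$ has at most one non-zero entry, while $d_1=\dots=d_k$ and $d_{k+1}=0$. Therefore $F$ is the maximum, over integers $0\le c_1\le p$ and $0\le d_1\le q$, of
\[
c_1(p-c_1)+kd_1(q-d_1)+(p-c_1)(q-d_1).
\]
This quadratic is strictly concave, and in both rows its gradient vanishes at $(c_1,d_1)=(4r,2r)$. Its value there is $(32+32+32)r^2=96r^2$ in the second row and $(48+32+96)r^2=176r^2$ in the third.
\epf

\begin{rem}
The first row with $r=1$ gives $A=\diag(\frac12I_2,J_2(2),J_2(2))$, with $n=6$ and $m=4$. By Corollary~\ref{c:equal}, no loss of dimension occurs with fewer states or fewer inputs. Here the solutions whose kernel is spanned by an eigenvector of $A$ for the eigenvalue $2$ form a five-dimensional set: the kernel depends on one parameter, and for each kernel there is a four-dimensional space of pairings. All the families together have only dimension four.
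\end{rem}

\begin{rem}
Whenever $\dim\sF<\dim\sQ$, almost every solution is spurious with respect to the Hausdorff measure of dimension $\dim\sQ$. Suppose, moreover, that one tries to complete \eqref{fam} by a semi-algebraic rule which produces every solution from a member of $\sF$ and $k$ further real parameters. Then $k\ge\dim\sQ-\dim\sF$, so the third row of Theorem~\ref{t:ex} forces $k\ge n^2/72$. This limitation concerns the families attached to the given mixed matrix $A$. It does not apply if one first passes to a new, unmixed reference solution, as in the classical theory.
\end{rem}

\end{document}
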